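# A Short Proof of Consistency for Information-Theoretic Causal Discovery over Multiple Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Given data from several environments that share a causal network, we ask why the model with the shortest description is the causal one. Mian, Kamp, and Vreeken (2023) state that their Minimum Description Length score is asymptotically lowest for the true, fully oriented network. They argue through the BIC, Markov equivalence classes, and a low-noise theorem for cause-effect pairs. We give a direct proof that needs none of these. It consists of three elementary lemmas and applies to the score as defined. It also shows that the low-noise and faithfulness assumptions can be dropped, and that the minimizer recovers the mechanisms along with the network.

## 1 Introduction

We study datasets over the same variables that were collected in different environments. In each environment, unknown interventions may have removed edges from a common causal network. Mian, Kamp, and Vreeken (2023), henceforth MKV, score candidate models for such data by the Minimum Description Length (MDL) principle. Their main result, Theorem 4, says that in the large-sample limit the score is lowest for the true fully oriented network, provided that effects with a single parent have sufficiently low noise.

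To see what has to be proved, suppose that a dose $X_1$ affects two measurements $X_2$ and $X_3$. A competing model may omit or reverse a true edge, say by explaining $X_1$ from $X_2$. We then have to show that it fits worse. It may also keep both true edges and add $X_2\to X_3$. Such a model can fit the sample better than the truth, and we have to show that the gain does not pay for the longer description.

MKV rewrite their score in the form of the BIC, rely on the consistency of that criterion for the Markov equivalence class, and orient the remaining edges by a separate low-noise theorem. We treat the two kinds of competitor directly. Our contributions are as follows.

1. We prove the theorem from textbook facts. One finite difference of the log-density orients all edges, and the distance of a Gaussian vector from a line rules out superfluous ones.
2. We show that it holds at every positive noise level, with no faithfulness, smoothness or moment assumption.
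3. We make the informal hypotheses of the theorem precise, and give counterexamples to their looser readings.

## 2 Related Work

The score of MKV extends that of Mian, Marx, and Vreeken (2021) to several environments. Their argument draws on two theories: consistency of the BIC for equivalence classes (Haughton 1988; Chickering 2002), and identification of cause and effect from regression errors under low noise (Blöbaum et al. 2018; Marx and Vreeken 2019). Their reduction to the BIC bounds the cost of a mechanism only from above. The cost of a fixed mechanism does not grow with the sample size, so superfluous edges need an argument of their own.

A second line of work concerns additive noise models. Peters et al. (2014, Cor. 31) prove identifiability under Gaussian noise for three times differentiable mechanisms. The shortest argument we know is that of Rolland et al. (2022, Lem. 1), who need two derivatives. Bühlmann, Peters, and Ernest (2014) turn identifiability into a gap between sums of log residual variances, and consistently estimate a causal order for smooth additive mechanisms. Nowzohour and Bühlmann (2016) recover the graph itself, using empirical process theory and an edge penalty that grows with the sample size. None of these results covers the hinge functions and the penalty of MKV.

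Our Lemma 1 combines the variance gap of Bühlmann et al. with the idea of Rolland et al. to inspect the last child of a variable. We replace their derivatives by a single difference. Lemma 2 uses truncation, a standard device in regression (Györfi et al. 2002). Lemma 3 follows the classical pattern for MDL over a countable class, in which Kraft's inequality controls all complex competitors at once (Barron and Cover 1991; Hutter 2009). Those results concern countably many distributions. As MKV plug in a real-valued variance without encoding it, we prove the required bound directly.

## 3 Preliminaries

**Setup and Notation** We identify the variables $X=(X_1,\dots,X_m)$ with their indices, and write $X_S$ for those in a set $S$. For directed acyclic graphs (DAGs), $G\subseteq H$ means that every directed edge of $G$ is in $H$. A *sink* is a node without children.

Functions on $\mathbb R^m$ are measurable, and we identify them if they agree Lebesgue-almost everywhere. A function is *free of* $x_j$ if it equals a function of the other coordinates, and otherwise *depends on* $x_j$. It is *affine in* $x_j$ if it equals $ax_j+b$ for functions $a,b$ free of $x_j$.

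For $i\notin S$, a function $g$, and an i.i.d. sample $x^{(1)},\dots,x^{(n)}$, we put

$$v(i,S)=\mathbb E\operatorname{Var}(X_i\mid X_S)\in[0,\infty],\qquad \hat\sigma_i^2(g)=\frac1n\sum_{t=1}^n\big(x_i^{(t)}-g(x^{(t)})\big)^2 .$$

We write $\log$ for the binary logarithm, and *w.h.p.* for "with probability tending to one as $n\to\infty$".

**Standard Facts** Besides the law of large numbers and monotone and dominated convergence, we use the following.

- *Gibbs.* Probability densities $p,q$ satisfy $\mathbb E_p\ln(p/q)\ge0$, with equality only if $p=q$.
- *Hoeffding (1963).* The mean of $n$ i.i.d. variables in $[0,b]$ falls $t$ or more below its expectation with probability at most $\exp(-2nt^2/b^2)$.
- *Kraft.* The lengths of a prefix code satisfy $\sum_g2^{-L(g)}\le1$.
- *Beta law.* For $e\sim\mathcal N(0,\alpha^2I_n)$, $n\ge2$, and a fixed line $\ell$ through the origin, $\operatorname{dist}(e,\ell)^2/\|e\|^2$ has density proportional to $y^{(n-3)/2}(1-y)^{-1/2}$ on $(0,1)$. This is the law of $\chi^2_{n-1}/(\chi^2_{n-1}+\chi^2_1)$ with independent summands.

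## 4 Consistency over Multiple Environments

Our task is the following.

**Problem Statement 1** *Let $\boldsymbol D=\{D^1,\dots,D^d\}$ contain $n$ i.i.d. observations from each of $d$ environments. Show that w.h.p. every minimizer of the score $L(\boldsymbol D,M)$ has the true global network, the true local networks, and the true intervention targets.*

We first fix the causal model and the score, and then state the guarantees.

### 4.1 Causal Model and Assumptions

Let $G^*$ be the true DAG. Hard and inhibiting soft interventions delete edges, so environment $k$ has a DAG $G^k\subseteq G^*$, with parent sets $\mathrm{pa}_i^k$. We keep the following assumptions of MKV.

**(A1) Additive Gaussian noise.** In environment $k$,

$$X_i=f_i^k(X_{\mathrm{pa}_i^k})+\alpha_i^kN_i ,\tag{1}$$

where $\alpha_i^k>0$ and the $N_i$ are independent standard Gaussians. For a node without parents, $f_i^k$ is a constant.

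**(A2) Non-linearity.** No $f_i^k$ is affine in any of its parents.

**(A3) Model class.** Mechanisms are described by splines with a growing budget of $O(\log n)$ parameters, each of fixed precision and bounded cost. We call such descriptions *admissible*. Each $f_i^k$ has a description, which is therefore admissible for large $n$.

MKV state (A2) and (A3) in words. Our form of (A2) is the usual one (Peters et al. 2014; Rolland et al. 2022), and (A3) expresses that the correct model lies in their model class. Appendix B shows that their theorem is false if mechanisms need only be non-linear in the parents jointly, or need only be approximable by splines.

### 4.2 Encoding the Causal Model

A description $g$ consists of a declared parent set $\mathcal P$ and a sum of $R$ hinges. The $r$-th hinge is a coefficient times $T_r$ factors $\max(0,\phi(x_j)-b)$, with $j\in\mathcal P$ and $\phi$ from a finite class $\mathcal F$. MKV charge

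$$L(g)=L_{\mathbb N}(R)+\sum_{r=1}^R\Big[L_{\mathbb N}(T_r)+\log\binom{|\mathcal P|+T_r-1}{T_r}+T_r\log|\mathcal F|+L_p(\theta_r)\Big],$$

where $L_{\mathbb N}$ and $L_p$ are prefix code lengths for integers and for the parameters $\theta_r$. We need just two properties,

$$\sum_g2^{-L(g)}\le2^m\qquad\text{and}\qquad\max_{g\text{ admissible}}L(g)=O(\log n).\tag{2}$$

The first is Kraft's inequality, applied for each choice of $\mathcal P$. The second holds because each hinge and each factor carries a parameter and adds a bounded number of bits. Together they imply that only polynomially many descriptions are admissible.

A model $M$ declares a global DAG, a subgraph for each environment, and admissible mechanisms $g_i^k$ over the declared parents. Residuals are encoded as zero-mean Gaussians, which gives the score

$$L(\boldsymbol D,M)=L_{str}(M)+\sum_{k=1}^d\sum_{i=1}^m\Big[L(g_i^k)+\frac n2\log\big(2\pi\mathrm e\,\hat\sigma^2_{i,k}(g_i^k)\big)\Big].\tag{3}$$

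Here $\hat\sigma^2_{i,k}$ is computed on $D^k$. Of the structure cost $L_{str}$ we use only that it is non-negative and does not depend on $n$. The model cost is $L(M)=L_{str}(M)+\sum_{k,i}L(g_i^k)$.

The *local network* of $M$ in environment $k$ has an edge $j\to i$ if $g_i^k$ depends on $x_j$. As in MKV's algorithm, the *global network* is the union of the local ones. The *intervention targets* of an environment are the nodes whose local and global parents differ. We fix a description $M^*$ of the true model.

### 4.3 Asymptotic Guarantees

The three lemmas concern a single environment, so we drop the index $k$. Complete proofs are in Appendix A.

We start with the fact that a graph which lacks a true edge leaves more variance unexplained.

**Lemma 1** *Let $H$ be a DAG with parent sets $S_i$. Then all $v(i,S_i)$ are positive and $\prod_iv(i,S_i)\ge\prod_i\alpha_i^2$. The inequality is strict unless $G\subseteq H$.*

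Next, no admissible mechanism can hide this variance on a sample.

**Lemma 2** *If $w<v(i,S)$, then w.h.p. $\hat\sigma_i^2(g)>w$ for all admissible functions $g$ of $X_S$.*

For graphs that contain all true edges, we compare a mechanism with the true one through

$$\Delta_i(g)=L(g)+\frac n2\log\frac{\hat\sigma_i^2(g)}{\hat\sigma_i^2(f_i)} .$$

**Lemma 3** *Let $S$ be the set of non-descendants of $i$ in $G$, excluding $i$, and let $C\ge0$. Then w.h.p. $\Delta_i(g)>C$ for all admissible functions $g\ne f_i$ of $X_S$.*

These give the main result.

**Theorem 4** *Assume (A1)–(A3). Then w.h.p.*

$$L(\boldsymbol D,M^*)<L(\boldsymbol D,M)$$

*holds simultaneously for all models $M$ in which some $g_i^k\neq f_i^k$. Hence w.h.p. every minimizer has the fully oriented local networks $G^1,\dots,G^d$. If each edge of $G^*$ is present in some environment, it also has global network $G^*$ and the true intervention targets.*

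The last condition holds when the interventions are conservative, meaning that each variable is left alone in some environment (Hauser and Bühlmann 2012). MKV use the same condition to recover $G^*$, as an edge deleted everywhere leaves no trace in the data.

Since Theorem 4 holds for all positive noise scales, it holds for small ones, which is MKV's Theorem 4. It also contains their Theorem 5 on colliders.

**Proof sketch** If a local network lacks a true edge, Lemmas 1 and 2 show that the model loses a number of bits linear in $n$. If it contains every true edge, acyclicity forces each variable to be regressed on non-descendants. Lemma 3 with $C=L(M^*)$ then shows that a single wrong mechanism costs more than the entire true model.

If the true mechanisms lie outside the model class, the first half of this argument still applies.

**Corollary 5** *Suppose that in (A3) each $f_i^k$ is only a mean-square limit of encodable functions of its parents. Then w.h.p. the local networks of every minimizer contain all edges of the respective $G^k$, correctly oriented.*

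## 5 Discussion and Conclusion

We proved the consistency of the MDL score of MKV with one case distinction, on whether a candidate graph contains the true one. The proof treats colliders and other edges alike, and so needs neither equivalence classes nor a low-noise limit. It uses the encoding only through (2), and works equally for any code with a finite Kraft sum and admissible lengths $o(n)$.

Non-linearity enters only in Lemma 1, to show that a graph lacking a true edge cannot generate the same density. The theorem therefore extends to any mechanisms whose graph is identifiable among models of the form (1). Gaussian noise cannot simply be dropped, since the inequality of Lemma 1 can reverse without it (Schultheiss and Bühlmann 2023). Like the original theorem, ours concerns the global minimizer and gives no guarantee for greedy search.

## References

Barron, A. R.; and Cover, T. M. 1991. Minimum complexity density estimation. *IEEE TIT*, 37(4): 1034–1054.

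Blöbaum, P.; Janzing, D.; Washio, T.; Shimizu, S.; and Schölkopf, B. 2018. Cause-effect inference by comparing regression errors. In *AISTATS*, 900–909.

Bühlmann, P.; Peters, J.; and Ernest, J. 2014. CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals Stat.*, 42(6): 2526–2556.

Chickering, D. M. 2002. Optimal structure identification with greedy search. *JMLR*, 3: 507–554.

Györfi, L.; Kohler, M.; Krzyżak, A.; and Walk, H. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Haughton, D. 1988. On the choice of a model to fit data from an exponential family. *Annals Stat.*, 16(1): 342–355.

Hauser, A.; and Bühlmann, P. 2012. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 13: 2409–2464.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58: 13–30.

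Hutter, M. 2009. Discrete MDL predicts in total variation. In *NIPS*, 817–825.

Marx, A.; and Vreeken, J. 2019. Identifiability of cause and effect using regularized regression. In *KDD*.

Mian, O.; Kamp, M.; and Vreeken, J. 2023. Information-theoretic causal discovery and intervention detection over multiple environments. In *AAAI*, 9171–9179.

Mian, O.; Marx, A.; and Vreeken, J. 2021. Discovering fully oriented causal networks. In *AAAI*.

Nowzohour, C.; and Bühlmann, P. 2016. Score-based causal learning in additive noise models. *Statistics*, 50(3): 471–485.

Peters, J.; Mooij, J. M.; Janzing, D.; and Schölkopf, B. 2014. Causal discovery with continuous additive noise models. *JMLR*, 15: 2009–2053.

Rolland, P.; Cevher, V.; Kleindessner, M.; Russell, C.; Schölkopf, B.; Janzing, D.; and Locatello, F. 2022. Score matching enables causal discovery of nonlinear additive noise models. In *ICML*. arXiv:2203.04413.

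Schultheiss, C.; and Bühlmann, P. 2023. On the pitfalls of Gaussian likelihood scoring for causal discovery. arXiv:2210.11104.

## A Proofs

**Proof of Lemma 1.** Write $v_i=v(i,S_i)$. By (1), $X$ has the positive density $p(x)=\prod_i\mathcal N(x_i;f_i,\alpha_i^2)$. No variable is thus a function of the others, and $v_i>0$. If some $v_i$ is infinite, we are done.

Otherwise let $\mu_i$ be the conditional mean of $X_i$ given $X_{S_i}$. As $H$ is acyclic, $q(x)=\prod_i\mathcal N(x_i;\mu_i,v_i)$ is a probability density. Both $(X_i-f_i)^2/\alpha_i^2$ and $(X_i-\mu_i)^2/v_i$ have mean one, so

$$\mathbb E_p\ln\frac pq=\frac12\sum_i\ln\frac{v_i}{\alpha_i^2}.$$

By Gibbs' inequality, it remains to show that $p=q$ implies $G\subseteq H$. We use induction on $m$, the case $m=1$ being trivial.

Let $j$ be a sink of $H$. Then $x_j$ occurs only in the $j$-th factor of $q$. Taking logarithms in $p=q$ gives

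$$\sum_i\frac{(x_i-f_i)^2}{\alpha_i^2}=\frac{x_j^2}{v_j}+ax_j+b,\qquad a,b\text{ free of }x_j.\tag{4}$$

Suppose that $j$ has a child in $G$, and let $c$ be its last child in a topological order of $G$. Replace $x_c$ by $x_c+1$ in (4), and subtract (4). The right side becomes affine in $x_j$.

On the left, only the terms of $j$ and its children involve $x_j$. Those other than the term of $c$ belong to nodes that precede $c$, so they are free of $x_c$ and cancel. The left side thus becomes $(2x_c+1-2f_c)/\alpha_c^2$ plus a function free of $x_j$. Hence $f_c$ is affine in $x_j$, contrary to (A2).

So $j$ is also a sink of $G$. The conditional mean of $X_j$ given all other variables is then $f_j$ under $p$ and $\mu_j$ under $q$, whence $f_j=\mu_j$. By (A2), $f_j$ depends on each of its parents, so $\mathrm{pa}_j\subseteq S_j$. Integrating out $x_j$ deletes the $j$-th factor of both $p$ and $q$, and the induction hypothesis covers the remaining nodes. □

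**Proof of Lemma 2.** Let $[y]$ denote $y$ clipped to $[-B,B]$. Let $X_i'$ be a conditionally independent copy of $X_i$ given $X_S$. By monotone convergence,

$$v_B:=\mathbb E\operatorname{Var}([X_i]\mid X_S)=\tfrac12\mathbb E\big([X_i]-[X_i']\big)^2\ \uparrow\ v(i,S)\qquad(B\to\infty).$$

Fix $B$ with $v_B>w$. For every function $g$ of $X_S$ we have $(X_i-g)^2\ge([X_i]-[g])^2$. The latter variable lies in $[0,4B^2]$ and has mean at least $v_B$. Hoeffding's inequality gives

$$\Pr\big(\hat\sigma_i^2(g)\le w\big)\le\exp\big(-n(v_B-w)^2/(8B^4)\big).$$

A union bound over the polynomially many admissible $g$ completes the proof. □

**Proof of Lemma 3.** Let $e,u\in\mathbb R^n$ hold the sample values of $\alpha_iN_i$ and of $g-f_i$. Then $\Delta_i(g)\le C$ is the event

$$A_g=\{\|e-u\|\le s\|e\|\},\qquad s=2^{(C-L(g))/n}.$$

Note that $N_i$ is independent of $X_S$, and that $g-f_i$ is a function of $X_S$.

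First fix $g\neq f_i$. Then $s\to1$. By the law of large numbers, $\|e\|^2/n\to\alpha_i^2$, while $\|e-u\|^2/n\to\alpha_i^2+\mathbb E(g-f_i)^2\in(\alpha_i^2,\infty]$. Hence $\Pr(A_g)\to0$.

For a bound that holds for all $g$, condition on the sample values of $X_S$. This fixes $u$ and leaves the law of $e$ unchanged. Let $\ell$ be a line through $0$ and $u$. On $A_g$ we have $\operatorname{dist}(e,\ell)\le s\|e\|$. For $s<1$, the Beta law and the substitution $y=s^2z$ give

$$\Pr(A_g)\le s^{n-1}\,\frac{\int_0^1z^{(n-3)/2}(1-s^2z)^{-1/2}\,dz}{\int_0^1z^{(n-3)/2}(1-z)^{-1/2}\,dz}\le s^{n-1}.$$

For $s\ge1$ the bound $\Pr(A_g)\le s^{n-1}$ is trivial. For large $n$, every admissible $g$ has $L(g)\le n$, and therefore $\Pr(A_g)\le2^{C+1-L(g)}$.

This bound does not depend on $n$ and is summable by (2). By dominated convergence, the sum of $\Pr(A_g)$ over all admissible functions $g\neq f_i$ of $X_S$ tends to zero. □

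**Proof of Theorem 4.** Let $C=L(M^*)$, which does not depend on $n$. Let $\Delta^k=\sum_i\Delta_i(g_i^k)$, computed on $D^k$. By (3),

$$L(\boldsymbol D,M)-L(\boldsymbol D,M^*)=L_{str}(M)+\sum_k\Delta^k-C.$$

A correct mechanism contributes $\Delta_i(g)=L(g)\ge0$. It therefore suffices to show that w.h.p., for all $M$, we have $\Delta^k>C$ in each environment that has a wrong mechanism. There are finitely many environments and DAGs. We may thus fix $k$, which we omit from $f_i^k$, $g_i^k$ and $\alpha_i^k$, and fix the local network $H$ of $M$, with parent sets $S_i$.

*Case 1: $G^k\not\subseteq H$.* By Lemma 1 we can choose $0<w_i<v(i,S_i)$ with $\prod_iw_i>\prod_i\alpha_i^2$. We have $\hat\sigma_i^2(f_i)\to\alpha_i^2$. By Lemma 2 there is thus a $\delta>0$ such that w.h.p., for all these $M$,

$$\Delta^k\ge\frac n2\sum_i\log\frac{w_i}{\hat\sigma_i^2(f_i)}\ge\delta n>C.$$

*Case 2: $G^k\subseteq H$.* No $S_i$ contains a descendant of $i$ in $G^k$, as this would close a cycle in $H$. By Lemma 3, w.h.p. every wrong mechanism has $\Delta_i(g_i)>C$. The other terms of $\Delta^k$ are non-negative, so $\Delta^k>C$.

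Hence w.h.p. every minimizer has the true mechanisms. By (A2), $f_i^k$ depends on exactly the variables in $\mathrm{pa}_i^k$, so the local networks are the $G^k$. Their union is $G^*$ if each edge is present in some environment, and comparing $G^k$ with $G^*$ gives the targets. □

**Proof of Corollary 5.** Up to a term common to all models, the score is $L_{str}(M)+\sum_k\Delta^k$. The bound $\Delta^k\ge\delta n$ of Case 1 does not use that the $f_i^k$ are encodable. Let $\delta$ be the least of the finitely many constants obtained there, and take $0<\varepsilon<\delta/d$.

The same estimate, with the non-strict inequality of Lemma 1, gives w.h.p. $\Delta^k\ge-\varepsilon n$ for all $M$ and $k$. A model that lacks a true local edge therefore has $\sum_k\Delta^k\ge(\delta-(d-1)\varepsilon)n>\varepsilon n$. By the law of large numbers, a fixed model built from sufficiently close approximations has $L_{str}+\sum_k\Delta^k\le\varepsilon n$ w.h.p., and so scores lower. □

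## B Assumptions

This appendix explains our reading of the hypotheses of MKV. It is not used in the proofs above.

**1. Non-linearity in each parent.** Suppose we ask only that each mechanism be non-affine in its parents jointly. Let $h(x)=\max(0,x-1)$ and

$$X_1=N_1,\qquad X_2=h(X_1)+\alpha N_2,\qquad X_3=\tfrac12\big(h(X_1)+X_2\big)+\tfrac{\sqrt3}2\alpha N_3 .$$

The graph is complete. Every pair of variables is dependent, both marginally and given the third, so faithfulness holds. Given $X_1$, the pair $(X_2,X_3)$ is Gaussian with equal means and equal variances. Exchanging $X_2$ and $X_3$ thus preserves the distribution and reverses the edge between them. No method can be consistent for both models, however small $\alpha$ is.

**2. The true model lies in the model class.** Under mere approximability, the containment in Corollary 5 cannot be improved to equality. Take ordinary hinges, $\mathcal F=\{x,-x\}$, with $\pm1$ and $\pm1.1$ among the parameter values. Signed sums of products of hinge factors form a ring that contains $x-1$ and $x-1.1$. All polynomials with terminating decimal coefficients are therefore encodable, and these are dense in $L^2(\gamma)$ for the standard Gaussian measure $\gamma$.

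For $f\in L^2(\gamma)$, consider one environment with the fork

$$X_1=N_1,\qquad X_2=f(X_1)+\alpha N_2,\qquad X_3=f(X_1)+\alpha N_3 .$$

Let $E_n$ be the event that some minimizer has this network. Let $F_{\alpha,n_0}$ be the set of $f$ with $\Pr_f(E_n)\ge\frac12$ for all $n\ge n_0$. This set is closed by Pinsker's inequality, because the sample laws for $f$ and $f'$ have Kullback–Leibler divergence $n\|f-f'\|^2/\alpha^2$.

Suppose it contains a ball of radius $2\eta$, which we may centre at a decimal polynomial $h$. Split $\mathbb R$ into $J$ intervals of equal Gaussian measure, and add to $h$ an independent random value $\pm\eta$ on each. The result lies in the ball. As $J\to\infty$, the $n$ values of $X_1$ fall in distinct intervals with probability tending to one. Hence $Q(E_n)\ge\frac12$ for all $n\ge n_0$, where $Q$ is the law in which $f(X_1)$ is replaced by $h(X_1)+\eta U$, with a fresh random sign $U$ for each observation.

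Under $Q$, the mechanisms $0$ and $h(x_1)$ attain $v(1,\emptyset)$ and $v(2,\{1\})$. For a small decimal $c>0$, the polynomial $h(x_1)+c(x_2-h(x_1))$ predicts $X_3$ with mean squared error

$$(1-c)^2\eta^2+(1+c^2)\alpha^2<\eta^2+\alpha^2=v(3,\{1\}).$$

Lemma 2 holds for any distribution, so this fixed model w.h.p. beats every fork. Thus $Q(E_n)\to0$, a contradiction.

Each $F_{\alpha,n_0}$ is therefore nowhere dense, as is the set of affine functions. By Baire's theorem there is a non-affine $f$ for which consistency fails at every noise level $\alpha=1,\frac12,\frac13,\dots$.

**3. Edges are actual dependencies.** We do not count a declared parent that the mechanism ignores. The structure cost alone would not remove such a parent. For example, let $G^*$ be $X_1\to X_2$, and let one environment have $f_2^k=0$. MKV's code for that local network takes two bits if the intervention is declared and one bit if it is not, while the zero mechanism costs the same either way.
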